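# ON DANTZIG'S PIVOT RULE FOR GENERALIZED NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin proved that on ordinary networks Dantzig's pivot rule, used with strongly feasible bases, makes only polynomially many consecutive degenerate pivots and solves shortest path problems in polynomially many pivots. We study both statements for generalized networks with $m$ vertices and $n$ edges.

Let $\Gamma$ bound the multiplier of every path and the ratio of any two nonzero entries of the constraint matrix. We prove that Dantzig's rule makes $O(\Gamma^5m^3n^2\log^3(\Gamma n))$ consecutive degenerate pivots, whatever the costs and however close the circuit multipliers are to 1. A power of $\Gamma$ is necessary. If the nonzero entries have absolute values in $[1,1+\alpha]$, with $\alpha=\alpha(m)\le1$, then a polynomial bound holds exactly when $\alpha=O((\log m)/m)$.

The same analysis shows that Dantzig's rule solves deterministic Markov decision processes with $m$ states, $n$ actions and action-dependent discounts in $O(m^3n^2\log^3n)$ pivots. Post and Ye proved $O(m^5n^3\log^2m)$.

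Finally, we divide each reduced cost by the simplex multiplier at the tail of its arc. With this one change, the rule solves generalized shortest path problems with positive costs and arbitrary positive multipliers in $O(m^3n^2\log^4n)$ pivots.

## 1. Introduction

Our subject is the linear program

$$\text{Minimize } cx\quad\text{subject to}\quad Ax=b,\quad \ell\le x\le u. \tag{1}$$

Here $A$ is a real $m\times n$ matrix of rank $m$, $n\ge2$, and $-\infty<\ell_j<u_j\le\infty$. We assume that (1) is a *generalized network flow problem*: no column has two positive or two negative entries. The rows are the vertices of a graph and the columns are its edges.

By *Dantzig's rule* we mean the following method. It starts from a strongly feasible basis, brings in an eligible variable whose reduced cost is largest in absolute value, and selects the leaving variable so that the basis stays strongly feasible. This leaving rule is due to Cunningham (1976) for ordinary networks and to Elam, Glover and Klingman (1979) for generalized networks. Orlin (1985) identified it with the lexicographic rule.

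Orlin also bounded the number of consecutive degenerate pivots, and the total number of pivots for shortest paths, but only for ordinary networks. His proof uses the fact that basis inverses have entries $0,\pm1$. In a generalized network two things can make these entries large: a path with a large multiplier, and a circuit with a multiplier close to 1. We show that the first can cause an exponential sequence of degenerate pivots and that the second, by itself, cannot.

If edge $j$ is traversed from row $v$ to row $w$, its multiplier in that direction is $|a_{wj}/a_{vj}|$. The multiplier of a path through distinct rows is the product of these numbers. Let $\Gamma(A)$ be the least number that bounds every path multiplier and the absolute ratio of any two nonzero entries of $A$. Ordinary networks have $\Gamma(A)=1$. If the nonzero entries have absolute values in $[1,\mu]$ and no path has more than $k\ge1$ edges with multiplier other than 1, then $\Gamma(A)\le\mu^k$. Even when $\Gamma(A)\le2$, basis inverses can be arbitrarily large.

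In Section 2 we express a sequence of degenerate pivots as a sequence of policies for a generalized shortest path problem. Section 3 contains the counting arguments.

In Section 4 we prove that Dantzig's rule makes $O(\Gamma^5m^3n^2\log^3(\Gamma n))$ consecutive degenerate pivots, where $\Gamma=\Gamma(A)$. We give examples with $\Gamma$ exponential in $m$ on which it makes at least $\Gamma^{1/3}$. We also obtain the bound $O(m^3n^2\log^3n)$ on all pivots for deterministic Markov decision processes with $m$ states and $n$ actions, each action having its own discount factor.

In Section 5 we remove $\Gamma$ altogether for generalized shortest path problems with nonnegative costs, by pricing with relative reduced costs. This rule keeps no memory and needs one extra division per arc.

The closest earlier work is that of Post and Ye (2015), who proved $O(m^5n^3\log^2m)$ for action-dependent discounts. Hansen, Kaplan and Zwick (2014) saved a factor $m$ when all discounts are close to 1. Our bound improves both. Hansen et al. also proved $O(m^2n^2\log^2m)$ for a common discount and $O(mn\log m)$ for ordinary shortest paths, and we do not improve those bounds. These analyses require every gain to be at most 1. That condition is not available for degenerate pivots in (1), where edges are used in both directions.

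The bounds of Ye (2011) and of Kitahara and Mizuno (2013) depend on the range of the basic solutions, and deteriorate as a circuit multiplier approaches 1. Kukharenko and Sanità (2023) limit degenerate pivots in any linear program, using a rule guided by an improving feasible direction. Problem (1) can also be solved in strongly polynomial time by an interior point method (Dadush et al. 2024).

We borrow several ideas. Cutting the pivot sequence where new circuits appear, and counting circuits vertex by vertex, come from Post and Ye. Lemma 3 combines Orlin's geometric convergence with Ye's elimination of actions. Lemma 4 is a version of a lemma of Goemans, reported by Radzik (1992). Lemma 5 follows a violation and a slope together, as Radzik does for Newton's method.

## 2. On Strongly Feasible Bases and Policies

### Preliminaries

A *decision network* has vertices $1,\dots,m$, a root $0$, and $n\ge2$ arcs. An arc $e=(v,w)$ has a tail $v\ne0$, a head $w$, a cost $c_e$ and a gain $\gamma_e>0$. Loops and parallel arcs are allowed. Paths and circuits are directed and do not repeat vertices. The gain $\gamma(P)$ of a walk $P$ is the product of its arc gains.

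A *policy* consists of one arc out of each vertex $v\neq0$, chosen so that each of its circuits has gain less than 1. The *leak* of such a circuit is $\lambda(C)=1-\gamma(C)$. We call $C$ *slow* if $\lambda(C)<1/2$, and *fast* otherwise.

For $b>0$, the *generalized shortest path problem* is

$$\text{Minimize } cx\quad\text{subject to}\quad \sum_{e\text{ out of }v}x_e-\sum_{e\text{ into }v}\gamma_ex_e=b_v\ \ (v\ne0),\quad x\ge0. \tag{2}$$

Its feasible bases are the policies. Indeed, a feasible basis needs an arc out of every vertex, and the resulting flow on a circuit is positive exactly when the circuit has gain less than 1. A pivot therefore replaces the arc that has the same tail as the entering arc. A deterministic Markov decision process is the case in which all $\gamma_e<1$.

For $y\in\mathbb R^m$ put $y_0=0$, and for $e=(v,w)$ define

$$f_e(\zeta)=c_e+\gamma_e\zeta,\qquad r_e(y)=f_e(y_w)-y_v.$$

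The *values* of a policy are the unique $y$ with $r_e(y)=0$ on its arcs. They are its simplex multipliers, and the $r_e(y)$ are its reduced costs.

For a walk $P=e_1\cdots e_k$ from $v$ to $w$, let $f_P=f_{e_1}\circ\cdots\circ f_{e_k}$. Telescoping gives

$$f_P(y_w)-y_v=\sum_{i=1}^k\gamma_{e_1}\cdots\gamma_{e_{i-1}}\,r_{e_i}(y). \tag{3}$$

If $P$ lies in a policy with values $y'$, then $f_P(y'_w)=y'_v$. Hence, for every $y$,

$$y'_v-y_v=f_P(y_w)-y_v+\gamma(P)(y'_w-y_w). \tag{4}$$

For a circuit $C$ of that policy, read as a walk from $v$ to $v$, this becomes

$$\lambda(C)(y'_v-y_v)=f_C(y_v)-y_v. \tag{5}$$

In particular, two policies that share a circuit have the same values on it.

A *run* is a sequence of policies $\pi_0,\pi_1,\dots$, with values $y^0,y^1,\dots$, in which each step $t$ has an *entering arc* $e_t\in\pi_{t+1}$ such that:

- $r_{e_t}(y^t)<0$, and $r_e(y^t)=0$ for all other $e\in\pi_{t+1}$;
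- every circuit of $\pi_{t+1}$ that avoids $e_t$ is a circuit of $\pi_t$.

If $e_t$ lies on a circuit of $\pi_{t+1}$, we say that step $t$ *creates* that circuit. Every sequence of simplex pivots for (2) is a run. It suffices to bound the lengths of finite runs.

**LEMMA 1.** *In a run, $y^{t+1}\le y^t$. If $e_t=(v,w)$, then $y^{t+1}_v\le f_{e_t}(y^t_w)$.*

PROOF. All arcs of $\pi_{t+1}$ have $r_e(y^t)\le0$. So (3) and (5) give $y^{t+1}\le y^t$ on its circuits, and (4) extends this to all vertices. Finally, $y^{t+1}_v=f_{e_t}(y^{t+1}_w)\le f_{e_t}(y^t_w)$. □

We now return to (1). A feasible solution $x$ defines a decision network $N(x)$ with at most $2n$ arcs. Take any column $j$ and sign $s=\pm1$ such that $x_j$ can move in direction $s$ within its bounds, and such that $sA_j$ has a positive entry $a$, in row $v$. Create an arc with tail $v$ and cost $sc_j/a$. If $sA_j$ has a negative entry $-a'$ in row $w$, the arc has head $w$ and gain $a'/a$. Otherwise it has head $0$ and gain 1.

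A feasible basis with solution $x$ is *strongly feasible* if its columns, suitably signed, form a policy of $N(x)$. This is the definition in Orlin (1985), applied to $(-A,-b)$. The change of sign only reverses the direction in which edges are drawn.

**LEMMA 2.** *Consecutive degenerate pivots of Dantzig's rule at a solution $x$ of (1) form a run in $N(x)$. Its entering arcs satisfy*

$$-r_{e_t}(y^t)\ \ge\ \Gamma(A)^{-1}\max_e\,(-r_e(y^t)).$$

PROOF. Each basis is a policy of $N(x)$. The arc made from $j$ and $s$ has $r_e(y)=s(c_j-yA_j)/a$. Thus the values of the policy are the simplex multipliers of the basis, and every arc with $r_e<0$ belongs to an eligible variable.

In a degenerate pivot the entering variable stays at its bound. Only its improving sign is available, so it appears in the next policy as an arc with $r_e<0$. The other arcs of that policy come from columns that were already basic, and have $r_e=0$.

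A circuit made of those columns was present in the old basis. Only one of its two orientations has gain less than 1, so it is a circuit of the old policy.

The rule maximizes $-a\,r_e(y^t)$, and any two of the numbers $a$ differ by a factor of at most $\Gamma(A)$. □

## 3. On the Length of a Run

We will cut a run wherever its set of slow circuits changes. Suppose that $Z$ steps create slow circuits. Then at most $m+Z$ steps destroy one, so there are at most $m+2Z$ cuts. Lemma 3 will bound the distance between cuts, and Lemma 5 will bound $Z$. Both are stated for nonincreasing vectors $z^t\in\mathbb R^m$. We take $z=y$ in Section 4 and $z=\ln y$ in Section 5.

**LEMMA 3.** *Let $\pi_S,\dots,\pi_T$ be part of a run, and put $\Delta_t=\max_v(z^t_v-z^T_v)$. Suppose there are $K\ge2$ and numbers $\beta_e$ such that, for $S\le t<T$, we have $\Delta_t>0$ and*

*(a) step $t$ lowers some coordinate of $z$ by at least $\Delta_t/K$;*

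*(b) $\Delta_t/K\le\max\{\beta_e:e\in\pi_t\}\le\Delta_t$.*

*Then $T-S=O(Kmn\log K)$.*

PROOF. After time $s$, the sum of the coordinates of $z$ falls by at most $m\Delta_s$. While $\Delta_t>\Delta_s/2$, each step lowers it by more than $\Delta_s/(2K)$. So $\Delta$ is halved within $O(Km)$ steps.

Within $O(Km\log K)$ steps we therefore reach a time $t$ with $\Delta_t<\Delta_s/K$. By (b), the arc of $\pi_s$ with the largest $\beta_e$ belongs to none of $\pi_t,\dots,\pi_{T-1}$. Each repetition of this argument discards a different arc. □

The gains on a circuit may nearly cancel, so its leak need not resemble any of the numbers $|1-\gamma_e|$. Still, only few orders of magnitude can occur.

**LEMMA 4.** *If $C_1,\dots,C_q$ are slow circuits and $\lambda(C_{i+1})\le\lambda(C_i)/(4n+2)$ for all $i<q$, then $q\le2n$.*

PROOF. Put $H=2n+1$ and $a_i=-\ln\gamma(C_i)$. Since $\lambda(C_i)\le a_i\le2\lambda(C_i)$, we have $0<a_{i+1}\le a_i/H$.

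Suppose that $q\ge H$. Then the $H^H$ sums $\sum_{i\le H}p_ia_i$, with $p_i\in\{0,\dots,H-1\}$, are distinct. Each sum is determined by the vector $\sum_{i\le H}p_i\chi(C_i)$, where $\chi$ denotes the arc incidence vector. This vector has $n$ entries in $\{0,\dots,H^2-1\}$. Hence $H^H\le H^{2n}$, a contradiction. □

**LEMMA 5.** *Let a positive number $\varepsilon_t$ be given for each step of a run. Let $K_1,K_2\ge1$ and $0<\theta\le\infty$. Suppose that the following hold whenever step $t$ creates a slow circuit $C$ and $v$ is a vertex of $C$.*

*(i) $z^t_v-z^{t+1}_v\ge\varepsilon_t/(K_1\lambda(C))$.*

*(ii) $\min\{\theta,\ z^s_v-z^{t+1}_v\}\le K_2|C|\,\varepsilon_s/\lambda(C)$ for all $s\le t$.*

*(iii) If a step $t'>t$ has $\lambda(C)(z^{t+1}_v-z^{t'}_v)>K_2^2m^2\varepsilon_{t'}$, then some arc of $C$ lies on no circuit created at step $t'$ or later.*

*Then the number of steps $t$ that create a slow circuit $C$ with $2K_2m\varepsilon_t/\lambda(C)<\theta$ is*

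$$O\big(K_1K_2\,mn\log^2(K_1K_2n)\big).$$

PROOF. Put $R=K_1K_2m$ and $Q=\max\{4n+2,R^3\}$. Fix a vertex $v$. Among the steps to be counted, let $t_1<t_2<\cdots$ be those whose circuits $C_1,C_2,\dots$ pass through $v$. We prove that

$$\sum_i\frac1{|C_i|}=O(K_1K_2\,n\log^2Q). \tag{6}$$

Summing (6) over $v$ gives the lemma, since each step then contributes exactly 1.

Write $\eta_i=\varepsilon_{t_i}$, $\lambda_i=\lambda(C_i)$ and $d_i=\eta_i/(K_1\lambda_i)$. Note that $d_i<\theta$. For $i<j$, apply (ii) to $C_j$ with $s=t_i$. By (i), its left side is at least $\max\{d_i,d_j\}$. Therefore

$$\eta_j\le R\eta_i\quad\text{and}\quad\lambda_j\le R\lambda_i\qquad(i<j). \tag{7}$$

We divide the sequence into blocks. Call index 1 a $\lambda$-record. After a $\lambda$-record $i$, the next one is the first $j>i$ with $\lambda_j<\lambda_i/Q$. There are at most $2n$ of these, by Lemma 4.

Define $\eta$-records in the same way. If $i<j<k$ are consecutive $\eta$-records, then (i) and (7) give

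$$\lambda_i(z_v^{t_i+1}-z_v^{t_k})\ \ge\ \lambda_id_j\ \ge\ \frac{\eta_j}{K_1R}\ >\ \frac{Q\eta_k}{K_1R}\ \ge\ K_2^2m^2\eta_k.$$

By (iii), some arc of $C_i$ is on none of $C_k,C_{k+1},\dots$. The arcs obtained from the first, third, fifth, … records are distinct. So there are at most $2n+2$ $\eta$-records.

Begin a new block at each record of either kind. There are $O(n)$ blocks. By (7) and the definition of records, $\lambda_i$ and $\eta_i$ each vary by a factor of at most $Q^2$ within a block. Split each block into $O(\log Q)$ classes, in each of which $\eta_i$ varies by a factor of at most 2.

Consider one class and renumber its members $1,\dots,p$ in order of time. Put $D_0=0$ and $D_i=z^{t_1}_v-z^{t_i+1}_v$. By (i), $D_i-D_{i-1}\ge d_i$.

Apply (ii) to $C_i$ with $s=t_1$. Since $\eta_1\le2\eta_i$, its right side is less than $\theta$. It follows that

$$D_i\le2K_2|C_i|\eta_i/\lambda_i=2K_1K_2|C_i|\,d_i.$$

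Consequently

$$\sum_{i=1}^p\frac1{|C_i|}\ \le\ 2K_1K_2\sum_{i=1}^p\frac{D_i-D_{i-1}}{D_i}\ \le\ 2K_1K_2\Big(1+\ln\frac{D_p}{D_1}\Big).$$

Here $D_p/D_1\le2Rd_p/d_1\le4RQ^2$. Each of the $O(n\log Q)$ classes thus contributes $O(K_1K_2\log Q)$, which proves (6). □

## 4. On the Number of Pivots for Dantzig's Rule

In this section $\varepsilon_t=\max_e(-r_e(y^t))$. The costs are arbitrary, and the network may contain circuits of gain 1 or more.

**THEOREM 1.** *Let $\Gamma,\kappa\ge1$. Suppose that every path of a decision network that avoids the root has gain at most $\Gamma$. Then a run in which $-r_{e_t}(y^t)\ge\varepsilon_t/\kappa$ at every step has length*

$$O\big(\Gamma^3\kappa^2m^3n^2\log^3(\Gamma\kappa n)\big).$$

PROOF. We first verify the hypotheses of Lemma 5 with $z=y$, $K_1=2\Gamma\kappa$, $K_2=\Gamma$ and $\theta=\infty$. Let step $t$ create a slow circuit $C$ through $v$.

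Let $P$ be the part of $C$ from $v$ to the tail of $e_t$. Either $P$ is empty, or the rest of $C$ is a path and has gain at most $\Gamma$. In both cases $\gamma(P)\ge1/(2\Gamma)$. By (3) and (5),

$$\lambda(C)(y^t_v-y^{t+1}_v)=-\gamma(P)\,r_{e_t}(y^t)\ge\varepsilon_t/(2\Gamma\kappa).$$

This is (i). The same identities with $y=y^s$ give $\lambda(C)(y^s_v-y^{t+1}_v)\le\Gamma|C|\varepsilon_s$, which is (ii).

Under the hypothesis of (iii), (3) and (5) show that some arc $e$ of $C$ has $r_e(y^{t'})>\Gamma m\varepsilon_{t'}$. Suppose that $e$ lies on a circuit $C'$ of a policy after $\pi_{t'}$. Read $C'$ from the tail $x$ of $e$. By (3),

$$f_{C'}(y^{t'}_x)-y^{t'}_x\ \ge\ r_e(y^{t'})-\Gamma m\varepsilon_{t'}\ >\ 0.$$

By (5), the value of $x$ has increased, contrary to Lemma 1. This proves (iii). Hence the set of slow circuits changes $O(\Gamma^2\kappa\,mn\log^2(\Gamma\kappa n))$ times.

Now let $\pi_S,\dots,\pi_T$ have the same slow circuits. Take any two of these policies, $\pi$ and $\pi'$, with values $y$ and $y'$. We claim that for every vertex $v$,

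$$y'_v-y_v=\sum_{e\in\pi'}\omega_e\,r_e(y)\quad\text{for some }\omega_e\in[0,2\Gamma]. \tag{8}$$

Follow $\pi'$ from $v$ along a path $P$ until it first reaches the root or a circuit, at a vertex $w$. Apply (3) and (4). If $w$ is the root or is on a slow circuit, then $y'_w=y_w$, and (8) follows. If $w$ is on a fast circuit $C$, expand $y'_w-y_w$ by (5) and (3). Here $1/\lambda(C)\le2$, and $P$ followed by a proper initial part of $C$ is still a path. So (8) holds in this case too.

We apply Lemma 3 with $K=2\Gamma\kappa m$ and $\beta_e=r_e(y^T)$. Taking $\pi=\pi_t$ and $\pi'=\pi_T$ in (8) gives $\Delta_t\le2\Gamma m\varepsilon_t$. By Lemma 1, step $t$ lowers a value by at least $\varepsilon_t/\kappa$. Thus $\Delta_t>0$ and (a) holds.

Taking $\pi=\pi_T$ and $\pi'=\pi_t$ gives the left inequality of (b). For the right one, an arc $e=(v,w)$ of $\pi_t$ has

$$\beta_e=(y^t_v-y^T_v)-\gamma_e(y^t_w-y^T_w)\le\Delta_t.$$

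Therefore $T-S=O(\Gamma\kappa m^2n\log(\Gamma\kappa n))$. Multiplying the two bounds proves the theorem. □

**COROLLARY 1.** *If every gain is at most 1, Dantzig's rule solves (2) from any feasible basis in $O(m^3n^2\log^3n)$ pivots. This includes all deterministic Markov decision processes with action-dependent discounts.*

PROOF. Take $\Gamma=\kappa=1$. □

**THEOREM 2.** *Let (1) be a generalized network flow problem and let $\Gamma=\Gamma(A)$. Started from a strongly feasible basis, Dantzig's rule makes $O(\Gamma^5m^3n^2\log^3(\Gamma n))$ consecutive degenerate pivots.*

PROOF. The gain of a path of $N(x)$ that avoids the root is a path multiplier of $A$. By Lemma 2, Theorem 1 applies with $\kappa=\Gamma$. □

We next show that $\Gamma$ cannot be removed. The network below doubles the work at each level, in the spirit of the shortest path examples of Cunningham (1979). Scaling then imposes a fixed order of priority on Dantzig's rule. This is a familiar device, used for instance by Disser and Mosis (2023).

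**THEOREM 3.** *Let $0<\alpha\le1$ and let $k\ge1$ be an integer. There is a generalized network flow problem with $m\le24k/\alpha$, $n\le2m$, and all nonzero entries of absolute value 1 or $1+\alpha$, on which Dantzig's rule makes $2^{k+2}-2$ consecutive degenerate pivots. No tie occurs for the entering variable.*

PROOF. We begin with a decision network with unit gains. Level $i$, for $0\le i\le k$, has two vertices $p_i$ and $q_i$.

- Each vertex of level 0 has two arcs to the root, of costs 1 and 0.
- Each vertex of level $i\ge1$ has an arc to $p_{i-1}$ of cost $2^{-i}$ and an arc to $q_{i-1}$ of cost 0.

Level $i\ge1$ is *at rest* if both its vertices point to $q_{i-1}$. Initially all these levels are at rest, and level 0 uses its arcs of cost 1. We always pivot at the first vertex that has an improving arc in the order $p_k,q_k,p_{k-1},q_{k-1},\dots,p_0,q_0$.

Suppose that the levels above $i$ are at rest, that $p_i$ and $q_i$ have equal values, and that each has an arc of reduced cost $-2^{-i}$. We claim that the next $L_i=2^{k-i+2}-2$ pivots take place at levels $i$ and above, switch both $p_i$ and $q_i$, and leave the higher levels at rest. Throughout these pivots, every improving arc at a level $j\ge i$ has reduced cost $-2^{-j}$.

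For $i=k$ this is clear. For $i<k$, no higher level has an improving arc at first, and the pivots proceed as follows.

1. Vertex $p_i$ switches, and its value falls by $2^{-i}$. Both arcs from level $i+1$ to $p_i$ now have reduced cost $-2^{-i-1}$.
2. By induction, $L_{i+1}$ pivots turn level $i+1$ toward $p_i$.
3. Vertex $q_i$ switches, and its value again equals that of $p_i$. Both arcs from level $i+1$ to $q_i$ now have reduced cost $-2^{-i-1}$.
4. Another $L_{i+1}$ pivots return level $i+1$ to rest.

Since $L_i=2+2L_{i+1}$, the claim follows. The case $i=0$ gives $2^{k+2}-2$ pivots.

Put $h=\lceil1/\alpha\rceil$ and $g=(1+\alpha)^h\ge2$. Let $\sigma(q_i)=g^{3i}$ and $\sigma(p_i)=g^{3i+1}$. Multiply the cost of each arc $(v,w)$ by $\sigma(v)$, and for $w\ne0$ give it gain $\sigma(v)/\sigma(w)$. This multiplies the value of $v$, and the reduced costs of its arcs, by $\sigma(v)$. Because

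$$g^{3i}2^{-i}<g^{3i+1}2^{-i}<g^{3i+3}2^{-i-1},$$

Dantzig's rule now follows the prescribed order without ties.

Each arc between levels has gain $g^2$, $g^3$ or $g^4$. Replace it by a path of arcs of gain $1+\alpha$, with its whole cost on the first arc. The new vertices have one outgoing arc each, so the pivots are unchanged. We have $m=2k+2+k(12h-4)\le24k/\alpha$ and $n=m+2k+2\le2m$.

Finally, take the program (2) with $b=0$. The network is acyclic, so $x=0$ is the only feasible solution and all pivots are degenerate. The strongly feasible bases are exactly the policies, so the leaving arcs are the ones used above. □

With $b>0$ the same pivots occur and are nondegenerate. With $\alpha=1$ the example has $\Gamma(A)=2^{3k+1}$ and $m,n=O(k)$. Thus the exponent of $\Gamma$ in Theorem 2 cannot be reduced below $1/3$.

**COROLLARY 2.** *Let $0<\alpha(m)\le1$. Consider the generalized network flow problems whose nonzero entries have absolute values in $[1,1+\alpha(m)]$. On this class, the number of consecutive degenerate pivots of Dantzig's rule is bounded by a polynomial in $m$ and $n$ if and only if $\alpha(m)=O((\log m)/m)$.*

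PROOF. We have $\Gamma(A)\le\exp(\alpha m)$, so Theorem 2 gives sufficiency. Conversely, if $\alpha m\ge24$, apply Theorem 3 with $k=\lfloor\alpha m/24\rfloor$. Add vertices with a single arc to the root until there are $m$. This gives $n\le2m$ and at least $2^{\alpha m/24}$ consecutive degenerate pivots. □

## 5. On Relative Reduced Costs

Theorem 3 exploits the dependence of Dantzig's rule on the units used at each vertex. When the costs in (2) are nonnegative, the values supply natural units. The *relative rule* selects an improving arc $e=(v,w)$ that minimizes

$$r_e(y)/y_v.$$

The denominator is positive, since an improving arc has $y_v>f_e(y_w)\ge0$.

**THEOREM 4.** *Let the gains in (2) be arbitrary positive numbers. If the costs are positive, the relative rule solves (2) from any feasible basis in $O(m^3n^2\log^4n)$ pivots. If they are nonnegative, it does so in $O(m^4n^2\log^4n)$ pivots.*

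PROOF. We prove the first bound assuming only that $c\ge0$ and that all values in the run are positive. The second bound follows. Indeed, the set of vertices of value 0 grows at most $m$ times, and no improving arc has its tail in that set. Between changes, the set may be merged with the root.

Put $z^t_v=\ln y^t_v$. If $e_t=(v,w)$, define $\varepsilon_t=\ln y^t_v-\ln f_{e_t}(y^t_w)$. By Lemma 1, step $t$ lowers $z_v$ by at least $\varepsilon_t$.

*Four inequalities.* Since $c\ge0$, for $\zeta\ge0$ we have $f_P(\mu\zeta)\ge\mu f_P(\zeta)$ when $0<\mu\le1$, and the reverse inequality when $\mu\ge1$. We call this *subhomogeneity*. The choice of $e_t$ gives the following inequality for single arcs, and subhomogeneity extends it to every walk $P$ from $v$ to $w$:

$$f_P(y^t_w)\ge\exp(-|P|\varepsilon_t)\,y^t_v. \tag{9}$$

Let $C$ be a circuit of $\pi_t$ through $v$, with leak $\lambda$. For any step $s\le t$, (5) and (9) give

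$$\tfrac12\min\{1,\ z^s_v-z^t_v\}\ \le\ 1-y^t_v/y^s_v\ \le\ |C|\varepsilon_s/\lambda. \tag{10}$$

For $t'\ge t$, (5) and the convexity of the exponential give

$$f_C(y^{t'}_v)/y^{t'}_v=1-\lambda+\lambda\exp(z^t_v-z^{t'}_v)\ \ge\ \exp\big(\lambda(z^t_v-z^{t'}_v)\big). \tag{11}$$

Each arc $e=(x,w)$ of $C$ has $1-c_e/y^t_x=\gamma_ey^t_w/y^t_x$, and the product of these numbers around $C$ is $1-\lambda$. Choose an arc that maximizes $c_e/y^t_x$ and call it the *heavy arc* of $C$. Then

$$\lambda/m\le c_e/y^t_x\le\lambda. \tag{12}$$

*Counting slow circuits.* We verify the hypotheses of Lemma 5 with $K_1=4$, $K_2=2$ and $\theta=1$. Condition (ii) follows from (10).

Let step $t$ create a slow circuit $C$ through $v$, with leak $\lambda$. Let $x$ be the tail of $e_t$, and let $P$ be the part of $C$ from $v$ to $x$. By (3) and (5),

$$\lambda(y^t_v-y^{t+1}_v)=\gamma(P)\,y^t_x\,\big(1-\exp(-\varepsilon_t)\big). \tag{13}$$

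For $v=x$ this shows that $1-\exp(-\varepsilon_t)\le\lambda<1/2$. Hence $\varepsilon_t<1$ and $1-\exp(-\varepsilon_t)\ge\varepsilon_t/2$. Using (10) at $x$ as well, we obtain

$$\varepsilon_t\le2\lambda,\qquad \varepsilon_t\le2m\varepsilon_s\quad(s\le t). \tag{14}$$

For $v\ne x$, let $P'$ be the part of $C$ from $x$ to $v$. Its arcs have $r_e(y^t)\le0$, so $\gamma(P')y^t_v\le f_{P'}(y^t_v)\le y^t_x$. Hence $\gamma(P)y^t_x\ge\gamma(C)y^t_v\ge y^t_v/2$. For every $v$ on $C$, (13) now gives

$$z^t_v-z^{t+1}_v\ \ge\ 1-y^{t+1}_v/y^t_v\ \ge\ \varepsilon_t/(4\lambda),$$

which is (i).

Under the hypothesis of (iii), (11) and subhomogeneity show that some arc $e=(x',w)$ of $C$ has $f_e(y^{t'}_w)>\exp(m\varepsilon_{t'})\,y^{t'}_{x'}$. For any circuit $C'$ through $e$, read from $x'$, (9) then gives

$$f_{C'}(y^{t'}_{x'})\ \ge\ f_e\big(\exp(-m\varepsilon_{t'})\,y^{t'}_w\big)\ >\ y^{t'}_{x'}.$$

By (5) and Lemma 1, $C'$ belongs to no later policy. This proves (iii). Thus $O(mn\log^2n)$ steps create slow circuits with $\lambda>4m\varepsilon_t$.

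Charge every other step that creates a slow circuit to the heavy arc $e$ of that circuit, and now let $x$ denote the tail of $e$. By (i), the step lowers $z_x$ by at least $1/(16m)$. Suppose that steps $t<t'$, with leaks $\lambda$ and $\lambda'$, are both charged to $e$. By (12) and (14),

$$0<\frac{c_e}{y^{t'+1}_x}\le\lambda'\le4m\varepsilon_{t'}\le8m^2\varepsilon_t\le16m^2\lambda\le16m^3\frac{c_e}{y^{t+1}_x}.$$

So $z_x$ falls by at most $\ln(16m^3)$ from just after the first charge to just after the last. Each arc is therefore charged $O(m\log n)$ times. Altogether, $O(mn\log^2n)$ slow circuits are created.

*The intervals between cuts.* Cut the run wherever the set of slow circuits changes. Cut it also wherever, for some arc $e$ with tail $x$, the value $y_x$ enters or leaves $[c_e,2mc_e]$. By Lemma 1, this adds at most $2n$ cuts.

Let $\pi_S,\dots,\pi_T$ lie between consecutive cuts, and fix $S\le t<T$. Put $\delta_v=z^t_v-z^T_v$ and $\delta_0=0$. Then $\delta=0$ on the slow circuits. We check the hypotheses of Lemma 3 with $K=5m(1+\ln2m)$.

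Let $x$ be the tail of the heavy arc $e$ of a fast circuit of $\pi_T$. By (12), $y^T_x\in[c_e,2mc_e]$. The same is then true of $y^t_x$, so $\delta_x\le\ln2m$. By (10), $\min\{1,\delta_x\}\le4m\varepsilon_t$. Together these give $\delta_x\le4m(1+\ln2m)\varepsilon_t$.

From any vertex $v$, a path $P$ of $\pi_T$ leads to a vertex $x$ that is such a tail, or lies on a slow circuit, or is the root. By subhomogeneity and (9),

$$y^T_v=f_P(y^T_x)\ge\exp(-\delta_x-m\varepsilon_t)\,y^t_v.$$

Hence $\Delta_t\le K\varepsilon_t$, which gives (a).

For (b), let $\beta_e=\ln f_e(y^T_w)-z^T_v$ for each arc $e=(v,w)$ of these policies. If $e\in\pi_t$, then $f_e(y^T_w)\le f_e(y^t_w)=y^t_v$, so $\beta_e\le\Delta_t$.

Put $\beta=\max\{0,\max_{e\in\pi_t}\beta_e\}$. By subhomogeneity, each path or circuit $P$ of $\pi_t$ from $v$ to $x$ has $f_P(y^T_x)\le\exp(m\beta)\,y^T_v$. By (11), $\delta_x\le2m\beta$ on every fast circuit of $\pi_t$. Following $\pi_t$ from $v$ to a circuit or the root, we obtain

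$$y^t_v=f_P(y^t_x)\le\exp(\delta_x+m\beta)\,y^T_v\le\exp(3m\beta)\,y^T_v.$$

Thus $0<\Delta_t\le3m\beta$, which completes (b).

Lemma 3 gives $T-S=O(m^2n\log^2n)$. There are $O(mn\log^2n)$ cuts, and the theorem follows. □

### Some Concluding Remarks

The factor $\kappa$ in Theorem 1 allows inexact pricing. Theorem 2 and Corollary 1 remain valid whenever the entering reduced cost is within a constant factor of the best one.

Theorem 4 extends to costs of either sign if a dual feasible vector $y^\circ$ is known. Replacing $c_e$ by $r_e(y^\circ)\ge0$ leaves the reduced costs unchanged, and the rule then divides by $y_v-y^\circ_v$. The network $N(x)$ need not have such a vector. Theorem 4 therefore does not bound the degenerate pivots of every problem (1).

Theorem 2 does not bound the nondegenerate pivots of (1), which can be exponentially many even for ordinary networks (Zadeh 1973). We do not know whether the powers of $m$ and $n$ in our bounds are best possible.
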